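# A Data-Rate Theorem for Smooth Strongly Convex Optimization over Linear Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an unknown $L$-smooth and $m$-strongly convex function can be minimized if iterates and gradients pass through known scalar linear time-invariant channels with unknown initial states and no pole or zero at $1$. Error bounds are required to hold uniformly in the function and in the dimension. Let $\kappa=L/m$, let $h$ be the total relative degree of the channels, and let $M(\rho)=\rho^{-1}\prod\max\{1,|a|/\rho\}$, where $a$ runs over the poles of the forward channel.

We prove that no deterministic strictly causal controller, linear or not, converges with rate $\rho$ unless
$$\rho^{h+1}\ge 1-\tfrac1{\sqrt\kappa}\qquad\text{and}\qquad M(\rho)\le\frac{\kappa+\sqrt{2\kappa}+1}{\kappa-1}.$$
Over all channels, the logarithm of the last constant is asymptotically sharp as $\kappa\to\infty$.

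Conversely, suppose that both channels are stable and that no nonzero pole of the forward channel has the modulus of a zero of the return channel. Then a linear periodic controller achieves every rate with $\rho^{h+1}>1-1/\sqrt\kappa$ and $M(\rho)<(1-1/\sqrt\kappa)^{-1}$. For such channels, this determines the optimal exponent $-\log\rho$ within a factor $3/2$, and exactly if the forward channel has at most $h$ poles. Linear time-invariant controllers can miss the optimal exponent by an arbitrarily large factor.

## I. Introduction

A first-order method is a feedback controller for the gradient of the objective. This makes integral quadratic constraints (IQCs) available for its analysis [2] and for its synthesis by convex programming [3], [4]. Scherer, Ebenbauer and Holicki [1] extend the synthesis to loops in which the gradient is reached only through linear time-invariant (LTI) channels, without restrictions on their poles and zeros. They compute the best rate that an LTI controller can be certified to have with a causal Zames–Falb multiplier. Their experiments show that delays and channel dynamics slow down convergence.

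How much of this loss is unavoidable? Without channels the answer is known. The triple momentum method [5] has the rate $1-1/\sqrt\kappa$, and Drori and Taylor [6] showed that no deterministic method is faster in high dimension.

For loops with dynamics, synthesis procedures now cover composite problems over networks [7], finite horizons with delayed gradients [8] and moving minimizers [9]. The closest general lower bounds come from Tannenbaum's gain margin theory [10], which was connected to optimization in [11]. Bounds for tracking a moving minimizer are given in [12], [13]. These tracking bounds concern LTI controllers and quadratic objectives. Both restrictions matter. Periodic controllers can exceed LTI gain margins [14], and quadratics are not the hardest objectives even without channels.

This paper bounds the optimal rate from both sides, for all deterministic controllers and for the full class of smooth strongly convex functions. The bounds have the form of a data-rate theorem [15]. The minimizer and the slow modes of the forward channel must all be learned from gradients. We show that an oracle can prevent the volume of their joint uncertainty from shrinking faster than by the factor
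$$\gamma:=\frac{\kappa-1}{\kappa+\sqrt{2\kappa}+1}\tag{1}$$
per gradient. For stable channels which satisfy a generic condition, we construct a controller that realizes, asymptotically, any factor above
$$\rho_{\rm tm}:=1-\frac1{\sqrt\kappa}=\frac{\kappa-1}{\kappa+\sqrt\kappa},\tag{2}$$
subject to a separate constraint imposed by the delay. Finite channel zeros enter neither rate formula. For comparison, quadratics lead to the smaller factor $(\kappa-1)/(\kappa+2\sqrt\kappa+1)$.

The lower bound is a resisting oracle in the sense of [16], built on the interpolation theorem of [17]. It extends the data by a minimax argument of the kind used for monotone maps [18]. History-dependent hard instances for problems without channels appear in [19]. The controller reuses stored samples of the unknown nonlinearity, an idea familiar from [20], and schedules its queries by McNaughton's rule [21]. The new steps are an extension lemma which controls a determinant, and the use of old gradients as measurements of the plant's past output.

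Sec. II states the problem. The lower bound is developed in Sec. III and the controller in Sec. IV. Examples and comparisons with LTI designs follow in Sec. V, and Sec. VI concludes. The proofs are collected in the appendix.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|b\|_S^2:=b^\top Sb$. The relation $A\preccurlyeq B$ means that $B-A$ is positive semi-definite. System matrices act on signals with components in $\mathbb R^d$ through their Kronecker product with $I_d$, which we suppress. Poles are counted with multiplicity.

## II. Extremum Control over Linear Channels

### A. Objective Functions

Let $0<m<L$. The class $\mathcal S_{m,L}$ consists of all $f:\mathbb R^d\to\mathbb R$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Each such $f$ has a unique minimizer $z_*$. Its gradient is $L$-Lipschitz and has a $\frac1m$-Lipschitz inverse. We rely on two known results.

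**Lemma 1** ([17, Theorem 4]). *Given finitely many pairs $(z_i,w_i)$, set $p_i:=Lz_i-w_i$ and $q_i:=w_i-mz_i$. There is an $f\in\mathcal S_{m,L}$ with $\nabla f(z_i)=w_i$ for all $i$ iff there are real numbers $V_i$ with*
$$q_i^\top(p_i-p_j)-V_i+V_j\ge0\quad\text{for all }i,j.\tag{3}$$

This form follows from the one in [17] by substituting $V_i=(L-m)(f(z_i)-\frac m2\|z_i\|^2)-\frac12\|q_i\|^2$, as in [1, Lemma 2].

**Lemma 2** ([5]). *Let the triple momentum method be started at rest in $s_0$. It is an LTI recursion which computes $s_k$ from the gradients of $f\in\mathcal S_{m,L}$ at $s_0,\dots,s_{k-1}$. If each gradient carries an error of norm at most $\eta$, then*
$$\|s_k-z_*\|\le c\,\rho_{\rm tm}^k\|s_0-z_*\|+c\,e^{\beta k}\eta,$$
*where $c,\beta>0$ depend only on $m$ and $L$.*

The case $\eta=0$ is the result of [5]. The crude second term follows since the state update is globally Lipschitz.

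### B. Channels and Controllers

As in [1, Sec. VII], we consider the loop
$$\begin{aligned}
x^1_{t+1}&=A_1x^1_t+B_1u_t,&z_t&=C_1x^1_t+D_1u_t,\\
x^2_{t+1}&=A_2x^2_t+B_2w_t,&y_t&=C_2x^2_t+D_2w_t,&w_t&=\nabla f(z_t).
\end{aligned}\tag{4}$$
The forward channel has the scalar transfer function $G_1$ and the return channel has $G_2$. *Throughout, both realizations are minimal and neither channel has a pole or a zero at $1$.* We denote the relative degrees by $h_1,h_2$ and set $h:=h_1+h_2$.

A *controller* consists, for each dimension $d$, of arbitrary maps $(y_0,\dots,y_{t-1})\mapsto u_t$. It may depend on $m$, $L$ and the channels, but not on $f$ or on $x_0:=\mathrm{col}(x_0^1,x_0^2)$.

**Definition 3.** A rate $\rho\in(0,1)$ is *achievable* if there are a controller and a constant $K$ such that
$$\|z_t-z_*\|\le K\rho^t(\|x_0\|+\|z_*\|)\tag{5}$$
for all $t\ge0$, all $d$, all $f\in\mathcal S_{m,L}$ and all $x_0$. The infimum of the achievable rates is $\rho_{\rm opt}$.

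The certificates in [1] bound the whole closed-loop state with a constant independent of $d$. Every rate $\rho<1$ certified there is thus achievable in this sense.

The poles $a$ of $G_1$ enter our results through
$$M(\rho):=\frac1\rho\prod_a\max\Big\{1,\frac{|a|}\rho\Big\}.\tag{6}$$
The leading factor $1/\rho$ accounts for the minimizer, which acts as an additional unknown mode at $1$.

## III. Limits for Arbitrary Controllers

The point at which the gradient is evaluated is only partly known to the controller. Indeed,
$$z_t-z_*=v_t+Xc_t,$$
where $v_t$ is the forced response of the forward channel. The columns of $X$ collect $-z_*$ and the coordinates of the initial state, and $c_t$ is a known vector of modal responses.

If $c_t$ varies, even repeating a value of $v_t$ yields information about $X$. We therefore choose the answers one at a time. Part of $X$ is kept orthogonal to everything the controller has seen, and only its Gram matrix $S$ is recorded.

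The oracle has two ways to satisfy (3) at a new point. It can shrink the hidden part, which creates slack in the old inequalities. Or it can tilt the new gradient into a fresh direction, which reveals a portion of the hidden part. Balancing the two leads to the constant (1).

**Lemma 4.** *Let $c_0,\dots,c_{T-1}\in\mathbb R^n$ and $d\ge2T+n$. Let $v_t\in\mathbb R^d$ be an arbitrary function of $w_0,\dots,w_{t-1}$. Then there are $f\in\mathcal S_{m,L}$ with $\nabla f(0)=0$, a matrix $X\in\mathbb R^{d\times n}$ with $\|X\|\le1$ and a positive definite $S$ with $\det S\ge\gamma^{2T}$, such that the solution of $w_t=\nabla f(v_t+Xc_t)$ satisfies*
$$\|v_t+Xc_t\|\ge\|c_t\|_S\quad\text{for all }t<T.$$

The proof is given in Sec. VII-A. The lemma produces a single time-invariant $f$ and assumes nothing about the sequence $c_t$.

The effect of the delay is captured by the bound of Drori and Taylor [6], which persists if queries are made in batches. We include a short construction in Sec. VII-B.

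**Lemma 5.** *For every controller and every $N\in\mathbb N$, there are a dimension $d$ and an $f\in\mathcal S_{m,L}$ with $\|z_*\|=1$ such that (4) with $x_0=0$ satisfies $\|z_{N(h+1)}-z_*\|\ge\rho_{\rm tm}^N$.*

Together, the two lemmas give our first main result, proved in Sec. VII-C.

**Theorem 6.** *For stable or unstable channels, every achievable rate $\rho$ satisfies*
$$\rho^{h+1}\ge\rho_{\rm tm}\qquad\text{and}\qquad\gamma M(\rho)\le1.\tag{7}$$

## IV. Controller Synthesis for Stable Channels

We now show that (7) becomes sufficient if $\gamma$ is replaced by $\rho_{\rm tm}$ and the inequalities are strict. This is done under the following hypothesis.

**(H)** *$A_1$ and $A_2$ are Schur, and no nonzero pole of $G_1$ has the same modulus as a zero of $G_2$.*

The second requirement is generic, and it is void if the return channel is a pure delay. Repeated poles and non-minimum-phase zeros are permitted.

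### A. Reduction to Decaying Offsets

Let $g_i$ be the first nonzero Markov parameter of $G_i$ and set $E:=g_2^{-1}C_2A_2^{h_2}$. Then
$$z_{t+h_1}=C_1A_1^{h_1}x^1_t+g_1u_t,\qquad y_{t+h_2}=g_2(Ex^2_t+w_t).$$
The controller simulates the forward channel from the zero state, which gives $\bar x^1_t$ and $\bar z_t$. It also inverts the return channel by
$$\bar w_t=g_2^{-1}y_{t+h_2}-E\bar x^2_t,\qquad\bar x^2_{t+1}=A_2\bar x^2_t+B_2\bar w_t,\qquad\bar x^2_0=0.$$
Define $A_0:=A_2-B_2E$, $F:=\mathrm{diag}(A_1,A_0)$, $P:=(C_1\ \ 0)$ and $Q:=(0\ \ E)$. The true states differ from the simulated ones by $F^tx_0$, so that $z_t=\bar z_t+PF^tx_0$ and $\bar w_t=w_t+QF^tx_0$.

For an estimate $\hat x_0$ with error $e:=x_0-\hat x_0$, put $\hat z_t:=\bar z_t+PF^t\hat x_0$ and $\hat w_t:=\bar w_t-QF^t\hat x_0$. Then
$$\hat w_t=\nabla f(\hat z_t+PF^te)+QF^te.\tag{8}$$
This also holds for past times, if $\hat z_t$ and $\hat w_t$ are recomputed with the current estimate.

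By the choice of $u_{t-h_1}$, the controller can assign any value to $\hat z_t$. We call this a *query* with the *answer* $\hat w_t$. The answer can be used for queries from time $t+h+1$ on.

Since $\det({\rm z}I-A_0)=g_2^{-1}{\rm z}^{h_2}G_2({\rm z})\det({\rm z}I-A_2)$, the nonzero eigenvalues of $A_0$ are zeros of $G_2$. They are observable through $E$. Indeed, $A_0v=bv$ and $Ev=0$ with $b\ne0$ imply $A_2v=bv$ and $C_2v=0$, hence $v=0$.

### B. Old Gradients as Position Measurements

A stored gradient determines the point at which it was taken, since that point minimizes $f-w_t^\top(\cdot)$. Once the offsets in (8) have decayed, this is a static problem to which the triple momentum method applies. Its solution measures the offset $PF^te$ at the old time $t$. We call such a stored sample an *anchor*.

Fix a target rate $\rho=e^{-r}$ and let $R:=-\log\rho_{\rm tm}$. Split $e=e_0+e_1+\dots+e_J+e_\infty$ along the spectral subspaces of $F$ as follows:

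- Class $0$ comprises the eigenvalues of modulus at least $1$.
- The classes $j=1,\dots,J$ belong to the distinct moduli $e^{-\lambda_j}$ in $[\rho,1)$.
- Class $\infty$ comprises the rest.

Let $n_j$ be the dimension of class $j$. By (H), each class $j=1,\dots,J$ is either a *pole class*, on which $Q$ vanishes, or a *zero class*, on which $P$ vanishes. On class $0$, $P$ vanishes as well.

Different classes grow at different speeds backward in time. If their present errors are kept in suitable proportions, each class dominates at its own time lag and can be measured separately. The next construction maintains such proportions.

### C. The Controller

The parameters are a small $\delta>0$, a large $\theta$ and a large epoch length $N$. Set
$$k_j:=\lceil2\theta\lambda_j\rceil,\qquad\bar k:=\max\{0,k_1,\dots,k_J\},\qquad\nu:=\dim F+1,\qquad T:=\Big\lfloor\frac{N-2\nu}{h+1}\Big\rfloor.$$
The controller keeps $\hat x_0$ and an estimate $\zeta$ of $z_*$, both initially zero. In the epochs $k<\bar k$ it applies $u=0$.

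Epoch $k\ge\bar k$ starts at time $kN$, with the estimated state $\bar x^1_t+A_1^t\hat x^1_0$ at the equilibrium whose output is $\zeta$. The anchors of class $j$ are the first $n_j$ samples of epoch $k-k_j$. The epoch has three phases.

1) **Hold.** Keep $\hat z_t=\zeta$ for $\nu$ samples.

2) **Query.** Interleave the following tasks in the next $(h+1)T$ samples, and query $\zeta$ in unused slots.
   - Run the triple momentum method on $f$ from $\zeta$ for $\lceil(r+\delta)N/R\rceil$ steps. The result is the next $\zeta$.
   - For each anchor $t$ of a pole class $j$, run it on $f-\hat w_t^\top(\cdot)$ from $\hat z_t$ for $\lceil(r-\lambda_j+\delta)N/R\rceil$ steps. The result minus $\hat z_t$ is a reading of $PF^te_j$.
   - For each anchor $t$ of a zero class $j$, query $\hat z_t$ once. Then $\hat w_t$ minus the answer is a reading of $QF^te_j$.

3) **Update.** Apply the old equilibrium input until all answers have arrived. Take the first $n_0$ differences $\hat w_{t+1}-\hat w_t$ of the hold phase as readings of $QF^t(F-I)e_0$. For $j=0,\dots,J$, solve the $n_j$ readings for $e_j$ as if they were exact, and add the solution to $\hat x_0$. Finally, steer the estimated state to the equilibrium for the next $\zeta$ at time $(k+1)N$.

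The linear equations in 3) are uniquely solvable, by observability and because $1$ is not an eigenvalue of $F$. The steering is possible by controllability, since at least $\nu>h_2+\dim A_1$ steps remain.

**Theorem 7.** *Assume (H). Every $\rho\in(0,1)$ with*
$$\rho^{h+1}>\rho_{\rm tm}\qquad\text{and}\qquad\rho_{\rm tm}M(\rho)<1\tag{9}$$
*is achieved by a linear periodic controller of finite order, which acts identically on all $d$ coordinates. All states of the closed loop converge exponentially.*

The proof is found in Sec. VII-D. The period and the constant $K$ obtained there are very large. The theorem concerns exponents and makes no claim about transients.

**Corollary 8.** *Assume (H). Let $\rho_0$ be the smallest $\rho$ with $\rho^{h+1}\ge\rho_{\rm tm}$ and $\rho_{\rm tm}M(\rho)\le1$, and let $\chi:=\log\gamma/\log\rho_{\rm tm}$.*

1) *We have $\rho_0^\chi\le\rho_{\rm opt}\le\rho_0$. Moreover, $1<\chi\le3/2$, and $\chi\to\sqrt2$ as $\kappa\to\infty$.*

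2) *If $\rho_{\rm tm}M(\rho_{\rm tm}^{1/(h+1)})\le1$, then*
$$\rho_{\rm opt}=\big(1-1/\sqrt\kappa\big)^{1/(h+1)}.$$
*This holds whenever at most $h$ poles of $G_1$ have modulus larger than $\rho_{\rm tm}^{1/(h+1)}$.*

See Sec. VII-E for the proof. Delay and slow poles impose separate constraints because the controller can locate anchors while it waits for delayed answers.

## V. Illustrations

Let $\kappa=100$, $G_1=\big(\frac{0.01{\rm z}}{{\rm z}-0.99}\big)^n$ and $G_2={\rm z}^{-h}$. Theorems 6 and 7 give the following bounds on $\rho_{\rm opt}$, rounded to four digits.

| $n$ | $h$ | lower bound | upper bound |
|---|---|---|---|
| 1 | 0 | 0.9226 | 0.9439 |
| 1 | 1 | 0.9487 | 0.9487 |
| 4 | 0 | 0.9625 | 0.9713 |
| 4 | 2 | 0.9655 | 0.9713 |
| 4 | 3 | 0.9740 | 0.9740 |

For LTI controllers, the costs of delay and of slow poles can multiply. A chain of first-order lags shows this.

**Proposition 9.** *Let $G_1=\big(\frac{1-a}{{\rm z}-a}\big)^n$ with $0<a<1$, and $G_2=1$. Then $\rho_{\rm opt}=\rho_{\rm tm}^{1/(n+1)}$, so that*
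$$-\log\rho_{\rm opt}\ge\frac1{(n+1)\sqrt\kappa}.$$
*Every rate $\rho$ achieved by a finite-order LTI controller satisfies*
$$-\log\rho\le-\log a+\frac2{(n+1)^2(\sqrt\kappa-1)}.$$

As $a\to1$, LTI controllers thus lose at least the factor $(n+1)\rho_{\rm tm}/2$ in the exponent. No richer class of multipliers can recover this loss.

On the other hand, the stability test of [1] shows that the constant $\sqrt2$ in (1) cannot be improved in general.

**Proposition 10.** *Let $a_*>1$ solve $a(a+1)=\kappa(a-1)^2$. There are $a$ arbitrarily close to $a_*$ such that an LTI controller achieves some $\rho<1$ for $G_1=\frac{\rm z}{{\rm z}-a}$ and $G_2=1$.*

Here $M(\rho)>a$. Hence $1/\gamma$ in Theorem 6 cannot be replaced by a number below $a_*$. Both $\log a_*$ and $\log(1/\gamma)$ are asymptotic to $\sqrt{2/\kappa}$. The two propositions are proved in Secs. VII-F and VII-G.

## VI. Conclusions

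We have shown that gradient feedback on $\mathcal S_{m,L}$ obeys a data-rate inequality which no deterministic controller can violate uniformly in the dimension. Under (H), a linear periodic controller attains the optimal exponent up to a factor $3/2$, and comes arbitrarily close to it if the delay is the active constraint. If the pole constraint is the only active one, the exact rate between our two bounds remains open. The same holds for randomized controllers, and for the trade-off between the rate and the size of the transient.

## VII. Appendix: Proofs

### A. Proof of Lemma 4

*Step 1: The invariant.* Add an index $*$ with $c_*=0$ and $v_*=w_*=0$. Before answering query $t$, we maintain $\bar X\in\mathbb R^{d\times n}$, a positive definite $S$ and real numbers $U_i$ for $i\in\mathcal I:=\{*,0,\dots,t-1\}$. With
$$p_i:=L(v_i+\bar Xc_i)-w_i,\qquad q_i:=w_i-m(v_i+\bar Xc_i),$$
they satisfy $\bar X^\top\bar X+S\preccurlyeq I$, $\det S\ge\gamma^{2t}$ and
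$$D_{ij}:=q_i^\top(p_i-p_j)-U_i+U_j\ge\tfrac{mL}2\|c_i-c_j\|_S^2\quad\text{for }i,j\in\mathcal I.\tag{10}$$
Moreover, the range of $\bar X$ and all $v_i,w_i$ with $i\in\mathcal I$ lie in a subspace of dimension at most $2t$. For $t=0$, take $\bar X=0$, $S=I$ and $U_*=0$.

*Step 2: The form of the answer.* Adjoin $v_t$ to this subspace and call the result $\mathcal K$. Pick a unit vector $e\perp\mathcal K$. We look for $w\in\mathcal K$, $\omega\in\mathbb R$, $\xi\in\mathbb R^n$ and $S'$, and set
$$w_t:=w+\omega e,\qquad\bar X':=\bar X+e\xi^\top,\qquad U_i':=U_i-\tfrac{mL}2(\xi^\top c_i)^2\quad(i\in\mathcal I).$$
Primes denote updated quantities. Abbreviate
$$b_i:=c_t-c_i,\qquad p:=L(v_t+\bar Xc_t)-w,\qquad q:=w-m(v_t+\bar Xc_t).$$
For $i,j\in\mathcal I$ we get
$$D'_{ij}=D_{ij}-\tfrac{mL}2\big(\xi^\top(b_i-b_j)\big)^2.$$
Hence the old inequalities (10) and the bound $\bar X^\top\bar X+S\preccurlyeq I$ are preserved if $S'+\xi\xi^\top\preccurlyeq S$.

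The new number $U_t'$ enters $D'_{it}$ and $D'_{tj}$ with opposite signs. It can therefore be chosen to satisfy all new inequalities iff
$$\Delta_{ij}:=D'_{it}+D'_{tj}-\tfrac{mL}2\big(\|b_i\|_{S'}^2+\|b_j\|_{S'}^2\big)\ge0\quad\text{for all }i,j\in\mathcal I.$$
Now use the identities
$$D'_{it}+D'_{tj}=D'_{ij}+(q_t'-q_i')^\top(p_t'-p_j'),$$
$$(q_t'-q_i')^\top(p_t'-p_j')=(q-q_i)^\top(p-p_j)+(\omega-m\xi^\top b_i)(L\xi^\top b_j-\omega).$$
With $Y=S'+\xi\xi^\top$, $g=\omega\xi$ and $s=\omega^2$, they lead to
$$\Delta_{ij}=D_{ij}+(q-q_i)^\top(p-p_j)+g^\top(mb_i+Lb_j)-s-\tfrac{mL}2\big(\|b_i\|_Y^2+\|b_j\|_Y^2\big).\tag{11}$$

*Step 3: Convexification.* View (11) as a function on the set $\Omega$ of all $(w,S',Y,g,s)$ with
$$q\in\mathrm{conv}\{q_i\mid i\in\mathcal I\},\qquad S'\succcurlyeq0,\qquad\det S'\ge\gamma^2\det S,$$
$$Y\preccurlyeq S,\qquad\begin{pmatrix}Y-S'&g\\g^\top&s\end{pmatrix}\succcurlyeq0,\qquad s\le L^2\max_i\|b_i\|_S^2.$$
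The first condition implies $w\in\mathcal K$. The set $\Omega$ is compact, and it is convex because $\log\det$ is concave. Each $\Delta_{ij}$ is continuous and concave on $\Omega$, since its only non-affine term is $-\|w\|^2$.

It suffices to find a point of $\Omega$ at which all $\Delta_{ij}$ are nonnegative. Indeed, we then take $\omega=\sqrt s$ and $\xi=g/\omega$. If $s=0$, then $g=0$ and we take $\xi=0$. In both cases $S'+\xi\xi^\top\preccurlyeq Y\preccurlyeq S$, and replacing $Y$ by $S'+\xi\xi^\top$ does not decrease (11).

By the minimax theorem [22],
$$\max_\Omega\min_{i,j}\Delta_{ij}=\min_\pi\max_\Omega\mathbb E_\pi\Delta_{ij},$$
where $\pi$ runs over the probability distributions on $\mathcal I\times\mathcal I$. It remains to make $\mathbb E_\pi\Delta_{ij}$ nonnegative for a fixed $\pi$.

*Step 4: A fixed distribution.* The terms $q_i^\top p_j$ cancel in (11). Hence $\Delta_{ij}$ is the sum of a term depending on $i$ and a term depending on $j$. Its mean depends only on the marginals of $\pi$, so we may take $i$ and $j$ to be independent.

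Choose $w$ such that $q=\mathbb Eq_i$. Then the second term of (11) has mean zero. Put $b:=\mathbb Eb_i$ and $a:=\mathbb Eb_j$. With (10), and with Jensen's inequality for the form $S-Y\succcurlyeq0$, we obtain
$$\mathbb E\Delta_{ij}\ge g^\top(mb+La)-s+\tfrac{mL}2\big(\|a\|_{S-Y}^2+\|b\|_{S-Y}^2\big)-mL\,a^\top Sb.\tag{12}$$
If $a^\top Sb\le0$, take $S'=Y=S$, $g=0$ and $s=0$. Otherwise set
$$\psi:=\frac{Sa}{\|a\|_S},\qquad\alpha:=\psi^\top a,\qquad\beta:=\psi^\top b,\qquad\tau:=1-\gamma^2,\qquad S':=S-\tau\psi\psi^\top.$$
Then $\alpha,\beta>0$ and $\alpha\beta=a^\top Sb$. Since $\psi^\top S^{-1}\psi=1$, the matrix $S'$ is positive definite with $\det S'=\gamma^2\det S$. Let $x:=\alpha/\beta$ and consider two choices.

- *Shrinking.* Take $Y=S'$, $g=0$ and $s=0$. The right side of (12) is $\frac{mL}2\tau(\alpha^2+\beta^2)-mL\alpha\beta$. It is nonnegative iff
$$\tau\ge\phi_1(x):=\frac{2x}{1+x^2}.$$
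- *Tilting.* Take $Y=S$, $g=\frac\tau2(L\alpha+m\beta)\psi$ and $s=\frac\tau4(L\alpha+m\beta)^2$. The right side of (12) is $s-mL\alpha\beta$. It is nonnegative iff
$$\tau\ge\phi_2(x):=\frac{4\kappa x}{(1+\kappa x)^2}.$$

Both choices belong to $\Omega$. For the bound on $s$, note that $\alpha,\beta\le\max_i\|b_i\|_S$.

With $\sigma:=\sqrt{2\kappa}$ and $x_*:=\frac{2(\sigma+1)}{\sigma(\sigma+2)}$, direct calculation gives
$$\frac{1-x_*}{\sqrt{1+x_*^2}}=\frac{\kappa x_*-1}{\kappa x_*+1}=\frac{\sigma^2-2}{\sigma^2+2\sigma+2}=\gamma.$$
Thus $1/\kappa<x_*<1$ and $\phi_1(x_*)=\phi_2(x_*)=\tau$. The function $\phi_1$ increases on $[0,1]$ and $\phi_2$ decreases on $[1/\kappa,\infty)$. Hence shrinking works for $x\le x_*$ and tilting works for $x\ge x_*$. This completes the induction.

*Step 5: The instance.* After $T$ steps, the subspace of Step 1 has codimension at least $n$. Choose $X_\perp$ with range orthogonal to it and with $X_\perp^\top X_\perp=S$. Then $X:=\bar X+X_\perp$ satisfies $\|X\|\le1$ and $\|v_t+Xc_t\|\ge\|c_t\|_S$.

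For the pairs $(v_i+Xc_i,w_i)$ and the numbers $V_i:=U_i-\frac{mL}2\|c_i\|_S^2$, the left side of (3) equals $D_{ij}-\frac{mL}2\|c_i-c_j\|_S^2\ge0$. Lemma 1 provides $f$, and the index $*$ gives $\nabla f(0)=0$. By induction on $t$, the recursion $w_t=\nabla f(v_t+Xc_t)$ reproduces the constructed answers. ∎

### B. Proof of Lemma 5

We construct the function for $L=1$. The general case follows by multiplying it by $L$. Let $\varepsilon:=1/\sqrt\kappa$, so that $m=\varepsilon^2$ and $\varrho:=\rho_{\rm tm}=1-\varepsilon$.

*Step 1: A chain function.* Define $\zeta\in\mathbb R^{N+1}$ by $\zeta_s=\sqrt{1-\varrho^2}\,\varrho^s$ for $0\le s<N$ and $\zeta_N=\varrho^N$. Then $\sum_{i\ge s}\zeta_i^2=\varrho^{2s}$. For $s<N$ let
$$q_s:=-(m\zeta_0,\dots,m\zeta_{s-1},\varepsilon\zeta_s,0,\dots,0)^\top,\qquad b_s:=(\varepsilon^2-\varepsilon^3)\varrho^{2s},$$
and let $q_N:=-m\zeta$, $b_N:=0$. For a probability vector $\pi$, write $q_\pi$ and $b_\pi$ for the corresponding averages, and put
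$$g(z):=\max_\pi\Big[q_\pi^\top z+\frac{b_\pi-\frac12\|q_\pi\|^2}{1-m}\Big].$$
This is the conjugate of a closed $\frac1{1-m}$-strongly convex function. Hence $g$ is convex and $(1-m)$-smooth, and $\nabla g(z)=q_\pi$ for every maximizer $\pi$.

At $z=\zeta$, the derivative of the concave bracket from vertex $N$ towards vertex $s$ is $[(q_s-q_N)^\top\zeta+b_s]/(1-m)$. It vanishes, because
$$(q_s-q_N)^\top\zeta=\big(\varepsilon^2-\varepsilon(1-\varrho^2)\big)\varrho^{2s}=-b_s.$$
Therefore $\nabla g(\zeta)=-m\zeta$.

Now let $k<N$ and suppose that $z_i=0$ for $i\ge k$. Take any $\pi$ and move its mass $\mu$ on the indices $s>k$ to the index $k$. The coordinates of $q_\pi$ below $k$ are unchanged, and those above $k$ become zero. The modulus of coordinate $k$ grows by $\mu(\varepsilon-\varepsilon^2)\zeta_k$ to at most $\varepsilon\zeta_k$.

Thus $\frac12\|q_\pi\|^2$ grows by at most $\mu(\varepsilon^2-\varepsilon^3)\zeta_k^2$, while $b_\pi$ grows by at least this amount. So some maximizer is supported on $\{0,\dots,k\}$, and $\nabla g(z)$ vanishes in all coordinates above $k$.

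*Step 2: Embedding.* Let $d=(N+1)(h+2)$ and $f(z)=\frac m2\|z\|^2+g(O^\top z)$, where $O=(o_0,\dots,o_N)$ has orthonormal columns. The minimizer is $z_*=O\zeta$.

Divide time into rounds $k=0,\dots,N$ of length $h+1$. The points $z_t$ of round $k$ depend only on gradients from earlier rounds. Once they are fixed, choose $o_k$ orthogonal to all points so far and to $o_0,\dots,o_{k-1}$. For $k<N$, Step 1 shows that the gradients of round $k$ do not depend on the later columns. The construction is thus consistent. Finally, $z_{N(h+1)}\perp o_N$ gives $\|z_{N(h+1)}-z_*\|\ge\zeta_N=\rho_{\rm tm}^N$. ∎

### C. Proof of Theorem 6

Lemma 5 and (5) give $K\rho^{N(h+1)}\ge\rho_{\rm tm}^N$ for all $N$. This proves the first inequality.

Let the columns of $W$ be an orthonormal basis of the real spectral subspace of $A_1$ for the eigenvalues of modulus larger than $\rho$. Denote its dimension by $n-1$ and write $A_1W=WA_s$. Put
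$$\hat A:=\mathrm{diag}(1,A_s),\qquad c_t^\top:=(1\ \ C_1W)\hat A^t.$$
The pair $(\hat A,c_0^\top)$ is observable, since $(A_1,C_1)$ is observable and $1$ is not an eigenvalue of $A_1$. Moreover, $M(\rho)=|\det\hat A|/\rho^n$.

Fix $T\ge n$, $d=2T+n$ and $x_0^2=0$. Under the given controller, the forced response $v_t$ of the forward channel is a function of $w_0,\dots,w_{t-1}$. Lemma 4 provides $f$, $X$ and $S$.

Let $-z_*$ be the first column of $X$, and let the other columns be the coordinates of $x_0^1$ with respect to $W$. Then $\|x_0\|+\|z_*\|\le n$. For the objective $f(\cdot-z_*)$, the loop (4) satisfies $z_t-z_*=v_t+Xc_t$.

Let $\mathcal O_T$ be the matrix with rows $c_{T-n}^\top,\dots,c_{T-1}^\top$. Then $\mathcal O_T=\mathcal O_n\hat A^{T-n}$, and $\mathcal O_n$ is invertible. Hadamard's inequality and (5) imply
$$(\det\mathcal O_n)^2|\det\hat A|^{2(T-n)}\gamma^{2T}\le\det(\mathcal O_TS\mathcal O_T^\top)\le\prod_{t=T-n}^{T-1}\|c_t\|_S^2\le(Kn\rho^{T-n})^{2n}.$$
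Taking $2T$-th roots and letting $T\to\infty$ gives $\gamma|\det\hat A|\le\rho^n$. ∎

### D. Proof of Theorem 7

*Step 1: Parameters.* The conditions (9) read $(h+1)r<R$ and $r+\sum n_j(r-\lambda_j)<R$, where the sum runs over the pole classes. Fix $\delta>0$ with
$$(h+1)(r+\delta)<R,\qquad r+\delta+\sum n_j(r-\lambda_j+\delta)<R.\tag{13}$$
Enlarge $\beta$ in Lemma 2 such that $e^\beta$ exceeds the spectral radius of $F$. Put
$$\Gamma:=2\beta+r+\delta,\qquad\lambda_0:=0,\qquad\ell_j:=k_j\lambda_j-\theta\lambda_j^2\quad(j\ge1).$$
Since $|k_j-2\theta\lambda_j|\le1$, we have
$$\ell_j-(k_j\lambda_i-\theta\lambda_i^2)\ge\theta(\lambda_j-\lambda_i)^2-|\lambda_j-\lambda_i|.$$
We can thus fix $\theta$ so large that
$$\theta\lambda_j^2\ge\Gamma\qquad\text{and}\qquad k_j\lambda_i-\theta\lambda_i^2\le\ell_j-\Gamma\tag{14}$$
for $1\le j\le J$ and $0\le i\le J$ with $i\ne j$. The case $i=0$ gives $\ell_j\ge\Gamma$.

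*Step 2: Scheduling.* By (13), for large $N$ each task needs at most $T-1$ queries, and all tasks together need at most $(h+1)T$.

Number the slots of the query phase as $(h+1)b+i$ with $0\le b<T$ and $0\le i\le h$. List them by increasing $i$ and, for equal $i$, by increasing $b$. Assign consecutive segments of this list to the tasks, and let each task use its slots in chronological order.

A segment meets at most two values of $i$. Slots with the same $i$ are at least $h+1$ steps apart. If a segment consists of the slots $b\ge b_1$ for $i$ and $b\le b_2$ for $i+1$, its length $T-b_1+b_2+1\le T-1$ forces $b_1\ge b_2+2$. The two parts are then at least $2(h+1)-1\ge h+1$ steps apart. Hence every answer arrives in time for the next query of its task.

*Step 3: The error profile.* Let $Z:=\|x_0\|+\|z_*\|$ and $\sigma_k:=\mu Ze^{-rkN}$. We claim that, at the start of each epoch $k$,
$$\|F^{kN}e_j\|\le\sigma_ke^{-\theta\lambda_j^2N}\quad(0\le j\le J),\qquad\|\zeta-z_*\|\le\sigma_ke^{\Gamma N}.\tag{15}$$
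The component $e_\infty$ is never updated, and $\|F^te_\infty\|$ is bounded by a constant times $Ze^{-rt}$. For any $N$, we can therefore choose $\mu$ so large that (15) holds for $k\le\bar k$ and
$$\|F^te_\infty\|\le\sigma_ke^{-\Gamma N}\quad\text{for }k\ge\bar k,\ t\ge(k-\bar k)N.\tag{16}$$

Write $a\lesssim b$ if $a\le cN^cb$, with $c$ independent of $N$, $\mu$, $k$, $d$, $f$ and $x_0$. Let $0\le s\le(\bar k+1)N$. On class $i\in\{0,\dots,J\}$ we have $\|F^{-s}\|\lesssim e^{\lambda_is}$. For $i\ge1$ we also have $\|F^s\|\lesssim e^{-\lambda_is}$.

Assume (15) for some $k\ge\bar k$ and abbreviate $\sigma:=\sigma_k$. Within epoch $k$ we have $\|F^te\|\lesssim\sigma e^{\beta N}$. By (8), each answer differs from the gradient at the queried point by $\lesssim\sigma e^{\beta N}$. In every run, the second term in Lemma 2 is hence
$$\lesssim\sigma e^{2\beta N}=\sigma e^{(\Gamma-r-\delta)N}.\tag{17}$$
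At an anchor $t$ of class $j$, (14)–(16) imply
$$\|F^te_j\|\lesssim\sigma e^{\ell_jN},\qquad\|F^t(e-e_j)\|\lesssim\sigma e^{(\ell_j-\Gamma)N}.\tag{18}$$
Put $\tau_j:=\sigma e^{(\ell_j-r+\lambda_j-\delta)N}$. Since $\ell_j\ge\Gamma\ge r+\delta$, both (17) and the second bound in (18) are $\lesssim\tau_j$. We now check the four kinds of updates.

- *Minimizer.* By Lemma 2, (15) and (17), the new $\zeta$ has error $\lesssim\sigma e^{(\Gamma-r-\delta)N}$.

- *Pole class $j$.* The run for the anchor $t$ minimizes a function in $\mathcal S_{m,L}$ with the minimizer $z^\sharp:=(\nabla f)^{-1}(\hat w_t)$. By (8),
$$\|z^\sharp-\hat z_t-PF^te\|\le\tfrac1m\|QF^te\|.$$
Since $QF^te_j=0$, (18) gives $\|z^\sharp-\hat z_t-PF^te_j\|\lesssim\tau_j$ and $\|z^\sharp-\hat z_t\|\lesssim\sigma e^{\ell_jN}$. By Lemma 2 and (17), the run ends at distance $\lesssim\tau_j$ from $z^\sharp$. The reading thus has error $\lesssim\tau_j$.

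- *Zero class $j$.* Since $PF^te_j=0$, (8) and (18) give $\|\hat w_t-\nabla f(\hat z_t)-QF^te_j\|\lesssim\tau_j$. The new answer equals $\nabla f(\hat z_t)$ up to an error $\lesssim\tau_j$. The reading again has error $\lesssim\tau_j$.

- *Class $0$.* In the hold phase, (14)–(16) give $\|F^t(e-e_0)\|\lesssim\sigma e^{-\Gamma N}$. Hence $\|\hat w_t-\nabla f(\zeta)-QF^te_0\|\lesssim\sigma e^{-\Gamma N}$, and the readings have errors of the same order.

Let $e'$ be the error after the update. The observability matrices which relate the readings to $F^{(k-k_j)N}e_j$ and to $F^{kN}e_0$ depend neither on $k$ nor on $N$. For $j\ge1$ we infer $\|F^{(k-k_j)N}e_j'\|\lesssim\tau_j$, and hence
$$\|F^{(k+1)N}e_j'\|\lesssim\tau_je^{-\lambda_j(k_j+1)N}=e^{-\delta N}\sigma_{k+1}e^{-\theta\lambda_j^2N}.$$
Similarly,
$$\|F^{(k+1)N}e_0'\|\lesssim\sigma e^{(\beta-\Gamma)N}\le e^{-\delta N}\sigma_{k+1}.$$
Each new error is thus $\lesssim e^{-\delta N}$ times its bound in (15) for $k+1$. Fix $N$ so large that $e^{-\delta N}$ absorbs the polynomial factors, and then fix $\mu$. This proves (15) for all $k$.

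*Step 4: The signals.* From now on, constants may depend on $N$. At an anchor $t$ of class $j$, the actual point $z_t$ equals $\zeta+PF^te$ with the estimates of epoch $k-k_j$. By (15) and (16), it lies within $O(\sigma_k)$ of $z_*$. By (18), so does the recomputed point $\hat z_t$. Lemma 2 and the bounds of Step 3 show that the same holds for all points queried in epoch $k$.

Consider the deviations of the inputs and of the estimated states from the equilibrium for $\zeta$. They are linear functions of the deviations of the queried points and of the update of the estimated state, with coefficients independent of $k$. All these quantities are $O(\sigma_k)$, and so is $F^te$.

Hence $z_t$, $u_t$ and $x^1_t$ lie within $O(\rho^tZ)$ of their equilibrium values for $z_*$. This is trivial in the finitely many idle epochs. We have proved (5).

*Step 5: A periodic realization.* Apply Steps 1–4 with some $\rho'<\rho$ which still satisfies (9). At a time $T_0=kN$ with $k>\bar k$, the controller knows $\zeta$ and
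$$\tilde x:=A_2^{h_2}\big(\bar x^2_{T_0-h_2}+A_0^{T_0-h_2}\hat x_0^2\big).$$
By (15), (16) and $\|w_t\|\le L\|z_t-z_*\|$, this vector differs from $x^2_{T_0}$ by $O(\rho'^{T_0}Z)$.

Now measure $u$, $x^1$ and $z$ relative to the equilibrium for $\zeta$, and subtract $C_2A_2^{t-T_0}\tilde x$ from $y_t$. By superposition, we obtain a new instance of (4), with the objective $f(\zeta+\cdot)$ and the initial return state $x^2_{T_0}-\tilde x$. Its size $Z'$ satisfies $Z'\le K'\rho'^{T_0}Z$, where $K'$ does not depend on $T_0$.

Choose $T_0$ with $K'\rho'^{T_0}\le\rho^{T_0}$, and restart the controller in this way every $T_0$ steps. Then (5) holds with rate $\rho$.

The controller stores the accumulated estimates of $z_*$ and $x^2$ and the measurements of the current period. It is linear, periodic and of finite order, with scalar coefficients. Since $A_2$ is Schur and $w_t$ decays exponentially, $x^2_t$ and all stored quantities converge exponentially as well. ∎

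### E. Proof of Corollary 8

The function $M$ is continuous and strictly decreasing, with $M(1)=1$. Hence every $\rho\in(\rho_0,1)$ satisfies (9), and $\rho_{\rm opt}\le\rho_0$.

From (1) and (2) we get $\gamma<\rho_{\rm tm}$, so $\chi>1$. Since $|a|\le|a|^{1/\chi}$ for all poles, we have $M(\rho^{1/\chi})\le M(\rho)^{1/\chi}$. If $\rho$ is achievable, Theorem 6 therefore yields
$$\rho_{\rm tm}M(\rho^{1/\chi})\le(\gamma M(\rho))^{1/\chi}\le1,\qquad\rho^{(h+1)/\chi}\ge\rho_{\rm tm}.$$
Thus $\rho^{1/\chi}\ge\rho_0$.

With $\varepsilon=1/\sqrt\kappa$ we have $\gamma=(1-\varepsilon^2)/(1+\sqrt2\varepsilon+\varepsilon^2)$, which shows $\chi\to\sqrt2$. The bound $\chi\le3/2$ means $\gamma^2\ge(1-\varepsilon)^3$. It follows from
$$(1+\varepsilon)^2-(1-\varepsilon)(1+\sqrt2\varepsilon+\varepsilon^2)^2=(3-2\sqrt2)\varepsilon(1-\varepsilon)+(4-2\sqrt2)\varepsilon^3+(2\sqrt2-1)\varepsilon^4+\varepsilon^5>0.$$

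Under the hypothesis of 2), $\rho_0=\rho_{\rm tm}^{1/(h+1)}$, and (7) gives $\rho_{\rm opt}\ge\rho_0$. If at most $h$ poles exceed $\rho=\rho_{\rm tm}^{1/(h+1)}$ in modulus, then $M(\rho)\le\rho^{-(h+1)}=1/\rho_{\rm tm}$. ∎

### F. Proof of Proposition 9

Since $h=n$, the value of $\rho_{\rm opt}$ follows from Corollary 8. The second claim is trivial for $\rho\ge a$, so let $\rho<a$. We use the conformal mapping argument of [10].

Take $d=1$ and $f(z)=\frac\lambda2(z-z_*)^2$ with $\lambda\in[m,L]$. Let $g$ be the product of $G_1$ and the controller's transfer function. Then $g=O({\rm z}^{-(n+1)})$ at infinity. By observability, we can choose $x_0$ and $z_*$ such that $z_t-z_*$ has the transform
$$\frac{\rm z}{({\rm z}-1)({\rm z}-a)^n}\cdot\frac1{1-\lambda g({\rm z})}.$$
By (5), this function is analytic for $|{\rm z}|>\rho$. On this domain, $g$ therefore omits $[1/L,1/m]$. Moreover, $1/(1-mg)$ is analytic there and vanishes at $1$ and, to order at least $n$, at $a$. Consequently,
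$$W:=\frac{1-Lg}{1-mg}=\kappa-\frac{\kappa-1}{1-mg}$$
is analytic and omits $(-\infty,0]$.

In the variable $s=\rho/{\rm z}$, the function $\Theta:=(\sqrt\kappa-\sqrt W)/(\sqrt\kappa+\sqrt W)$ maps the unit disk into itself. It vanishes at $s_0=\rho$ and $s_1=\dots=s_n=\rho/a$. It also satisfies $\Theta=\Theta_0+O(s^{n+1})$ with $\Theta_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Hence
$$\Psi(s):=\Theta(s)\prod_{i=0}^n\frac{1-s_is}{s_i-s}$$
is analytic and bounded by one in the disk.

Let $r_i:=-\log s_i$ and $\Sigma:=\sum_ir_i$. The $i$-th factor has the constant Taylor coefficient $1/s_i\ge1+r_i$. Its further coefficients are $(1-s_i^2)/s_i^{k+1}\ge2r_i$. The coefficients of $\Psi$ thus satisfy $\Psi_0\ge\Theta_0(1+\Sigma)$ and $\Psi_k\ge2\Theta_0\Sigma$ for $1\le k\le n$.

The lower triangular Toeplitz matrix of $\Psi_0,\dots,\Psi_n$ is a contraction. Evaluating its quadratic form at the normalized all-ones vector gives $\Theta_0(1+(n+1)\Sigma)\le1$, that is,
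$$(n+1)\Sigma\le\frac2{\sqrt\kappa-1}.$$
Since $\Sigma\ge(n+1)\log(a/\rho)$, the claim follows. ∎

### G. Proof of Proposition 10

We use the following consequence of [1, Theorem 7] and the KYP lemma. Let a strictly proper LTI system with transfer function $g$ be internally stable in feedback with the gain $m$. Suppose that, for some $b\in[0,1)$,
$$\mathrm{Re}\Big[\Big(1-\frac b{\rm z}\Big)\frac{1-Lg}{1-mg}\Big]>0\quad\text{on the unit circle.}\tag{19}$$
Then its interconnection with $\nabla f$ is exponentially stable, uniformly in $d$ and in $f\in\mathcal S_{m,L}$ with $z_*=0$. Indeed, the strict inequalities of that theorem hold for $\rho=1$, and hence for some $\rho<1$.

Fix $b\in(1/a_*,1)$. The function $W_0({\rm z}):={\rm z}({\rm z}+b)/({\rm z}-b)^2$ is strictly decreasing on $(b,\infty)$, and $W_0(ba_*)=\kappa$. Hence $c:=\kappa/W_0(1)\in(0,1)$. For small $\varepsilon>0$ put
$$\Lambda:=1-\frac{(1-c)\varepsilon}{{\rm z}-1+\varepsilon},\qquad W:=W_0\Lambda,\qquad g:=\frac{1-W}{L-mW}.$$
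Then $g$ is strictly proper and $W=(1-Lg)/(1-mg)$.

The bracket in (19) equals $\frac{{\rm z}+b}{{\rm z}-b}\Lambda$. On the unit circle, the first factor has positive real part, and its argument vanishes at ${\rm z}=1$. The second factor satisfies $|\Lambda-1|\le1-c$, so $|\arg\Lambda|\le\arcsin(1-c)<\pi/2$. Moreover, $\Lambda\to1$ uniformly outside any neighborhood of ${\rm z}=1$ as $\varepsilon\to0$. Hence (19) holds for small $\varepsilon$.

We have $W(1)=\kappa$. By the intermediate value theorem, $W(a)=\kappa$ for some real $a>1$ which tends to $ba_*$ as $\varepsilon\to0$. So $g$ has poles at $1$ and $a$.

The controller $g\cdot({\rm z}-a)/{\rm z}$ is strictly proper and contains an integrator. In series with $G_1$ it yields $g$, and the only cancellation occurs at ${\rm z}=0$. The zeros of $1-mg=(L-m)/(L-mW)$ are the poles of $W$, which are stable. The stability test therefore applies.

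The integrator permits shifting any minimizer to the origin, as in [1, Sec. II-C]. This gives (5) for some $\rho<1$. Choosing $b$ close to $1$ and then $\varepsilon$ small makes $a$ arbitrarily close to $a_*$. ∎
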